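# Conditionally Optimal Polynomial-Time Rates for Sparse Principal Component Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a polynomial-time method can gain when an $s$-sparse regression vector in $\mathbb R^d$ is aligned with the leading principal components of the predictors. Alignment is recorded by the *profile* $\mu$, the spectral measure of the regression vector with respect to the unknown covariance matrix. We take the signal variance to be one, and the noise variance and the largest eigenvalue to be at most one. We identify an explicit functional $\Phi(\mu,s\log d/n)$ and prove two results.

First, a rescaled elastic net has squared prediction error $O(\Phi)$, without knowing $\mu$ and without any restricted eigenvalue condition. This holds for Gaussian scale mixtures with six moments when $n\le d\le\exp(n^{1/3})$.

Second, assume the conjectured hardness of negative-spike sparse PCA. Then no polynomial-time estimator, sparse or dense, improves on $\Phi$ by a polynomial factor over the Gaussian models with profile $\mu$. This holds for each profile with at most $n$ atoms, when $n^{1/2+\gamma}\le s\le n$ for a fixed $\gamma>0$ and $n^6\le d\le n^{O(1)}$.

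In this range and under this conjecture, the polynomial-time rate is $s\log d/n$ for one leading component, but $(s\log d/n)^{2/3}$ for two, up to factors smaller than any power of $n$. Exhaustive search attains $s\log d/n$ in both cases.

## 1 Introduction

Principal component regression (PCR) rests on the expectation that a response depends mainly on the directions in which the predictors vary most. Let $X\in\mathbb R^d$ be centered with covariance matrix $\Sigma$, and let $u_1,u_2,\dots$ be the eigenvectors of $\Sigma$ in decreasing order of eigenvalue. Consider the following special cases of the linear model $Y=X^T\beta+\epsilon$:

$$
\begin{aligned}
&\text{(One component)} && \beta=\alpha u_1;\\
&\text{($k$ components)} && \beta=\alpha_1u_1+\dots+\alpha_ku_k .
\end{aligned}\tag{1.1}
$$

Han and Liu (2013) studied the first model. They showed that PCR escapes the collinearity that ruins least squares. For $s$-sparse $\beta$ and elliptical predictors they obtained the squared error $s\log d/n$, under conditions on the spectrum and on the sample covariance. Their estimator solves a cardinality-constrained eigenvalue problem. They also suggested that PCR has an advantage over the lasso and ridge regression.

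If computation is free, insensitivity to collinearity needs no assumption like (1.1). Best subset selection has squared prediction error $O(s\log d/n)$ for every Gaussian design once $n\gtrsim s\log d$ (see Kelner et al., 2024). The question left open is therefore computational: *how much of the cost of collinearity can an efficient method avoid when $\beta$ is aligned with the leading components?*

Several algorithmic results bear on this question. The elastic net of Zou and Hastie (2005) was designed for correlated predictors, and Hebiri and van de Geer (2011) showed that it needs weaker eigenvalue conditions than the lasso. Tay et al. (2018) proposed a penalty that rewards alignment with the first component. Castelli et al. (2023) analyzed sparse partial least squares with one component. These works give upper bounds.

On the hardness side, Zhang et al. (2014), Gupte et al. (2024) and Lin et al. (2026) treat algorithms whose output must be sparse. The closest results to ours are those of Kelner et al. (2024) and Buhai et al. (2024). They allow arbitrary outputs, and show by reduction from negative-spike sparse PCA that a small constant prediction error requires about $s^2$ samples. In their instances $\beta$ is a *bottom* eigenvector of $\Sigma$, the opposite of (1.1).

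This paper answers the question for $n$ between $s$ and roughly $s^2$ and $d$ a large enough polynomial in $n$, under the conjecture used by Buhai et al. The answer has two parts.

First, we find the rate for each way of distributing $\beta$ over the spectrum, provided at most $n$ distinct eigenvalues are involved. One estimator, a rescaled elastic net, attains all these rates. No polynomial-time estimator improves on any of them by a polynomial factor, even if it is told the distribution. To our knowledge this is the first result showing that the elastic net is optimal among efficient methods.

Second, the rate shows that the one-component model is exceptional. Suppose that $\beta$ is sparse and lies exactly in the span of two leading, well separated eigenvectors, which need not be sparse themselves. Then the polynomial-time rate is $(s\log d/n)^{2/3}$, although $\beta$ has no weight on any small eigenvalue. With $k$ components the same exponent persists even if $\beta,\Sigma\beta,\dots,\Sigma^{k-2}\beta$ are all sparse.

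The main new tool is an embedding. We add many coordinates to a hard regression problem. With $n$ samples they cannot be told apart from independent noise. Yet they change the eigenvectors of $\Sigma$ so that $\beta$ has a prescribed spectral measure. How hard a problem can be embedded is decided by a quadratic program, whose value matches the bias of the elastic net.

## 2 The Spectral Profile of a Regression Model

We begin with notation. Write $|v|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^T\Sigma v$, and $\|\Sigma\|_2$ for the spectral norm. The *loss* of an estimator $\widehat\beta$ is $\|\widehat\beta-\beta\|_\Sigma^2$. We put $\delta_n=s\log d/n$. The symbols $\lesssim$ and $\asymp$ hide constant factors. Throughout,

$$\|\Sigma\|_2\le1,\qquad \beta^T\Sigma\beta=1. \tag{2.1}$$

The **profile** of $(\Sigma,\beta)$ is the measure $\mu$ that puts mass $(\beta^Tu_j)^2$ at the $j$-th eigenvalue of $\Sigma$. Thus $\int g\,d\mu=\beta^Tg(\Sigma)\beta$ for every function $g$. By (2.1), a profile is a finitely supported measure on $[0,1]$ with $\int\lambda\,d\mu=1$. The measure $\lambda\,d\mu(\lambda)$ gives the share of the signal variance carried by each component.

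Let $m=\int d\mu=|\beta|^2$. Then $\bar\lambda=1/m\le1$ is the mean eigenvalue seen by $\beta$. Define

$$
B(\tau)=\tau^2\int\frac{(1-\lambda/\bar\lambda)^2}{\lambda+\tau}\,d\mu(\lambda),\qquad
\Phi(\mu,\delta)=\min\Big\{1,\ \inf_{0<\tau\le\bar\lambda}\Big(B(\tau)+\frac\delta\tau\Big)\Big\}. \tag{2.2}
$$

The function $B$ is nondecreasing. The function $\Phi$ is nondecreasing in $\delta$, and

$$\Phi(\mu,\delta)\ge\min(1,\delta),\qquad \Phi(\mu,a\delta)\ge a\,\Phi(\mu,\delta)\quad(0<a\le1). \tag{2.3}$$

**Proposition 2.1.** *Let $0<\delta\le1$.*

*(i) If $\mu$ has a single atom $\lambda$, then $\Phi(\mu,\delta)=\min(1,\delta/\lambda)$.*

*(ii) If $\mu$ is supported in $[1/4,1]$ and $V=\int(1-\lambda/\bar\lambda)^2d\mu$, then $\Phi(\mu,\delta)\asymp\delta+V^{1/3}\delta^{2/3}$.*

*(iii) Fix $a\ge0$ and let $a'=\min(a,1)$. The supremum of $\Phi(\mu,\delta)$ over profiles with $\int\lambda^{-a}d\mu\le2^{a+1}$ is of order $\delta^{(1+a')/(2+a')}$, with constants depending on $a$.*

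Part (i) with $\lambda=1$ is the first model in (1.1). Part (ii) shows that its rate is lost as soon as $V\gg\delta$. Part (iii) concerns the source conditions of inverse problems. As $a$ grows, the exponent rises from the lasso's slow value $1/2$ to $2/3$, and then stops. Such saturation is a classical weakness of ridge regularization, which spectral cutoff avoids (Engl et al., 1996). In the setting of Theorem 3.4 below, no efficient estimator avoids it.

## 3 Sparse Principal Component Regression in Polynomial Time

### 3.1 Model and Method

Let $\mathcal P_r(\mu,s,d)$ be the set of pairs $(\Sigma,\beta)$ in dimension $d$ that satisfy (2.1), have profile $\mu$, and for which $\beta,\Sigma\beta,\dots,\Sigma^{r-1}\beta$ are supported on a common set of at most $s$ coordinates. Our main class is $\mathcal P_1$, in which only $\beta$ is required to be sparse.

We observe $n$ independent copies of $(X,Y)$, where

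$$X=\xi Z,\qquad Z\sim N_d(0,\Sigma),\qquad Y=X^T\beta+\epsilon. \tag{3.1}$$

Here $\xi,Z,\epsilon$ are independent, $\mathbb E\xi^2=1$, $\mathbb E\xi^6\le K$, $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2\le1$. The *Gaussian model* is the case $\xi\equiv1$, $\epsilon\sim N(0,1)$.

Take $n$ even and split the sample into halves of size $n'=n/2$. The estimator $\check\beta$ is built in two steps.

(i) Let $\kappa=C_0\sqrt{\log d/n}$. On the first half $(\mathbf X,\mathbf Y)$, for each $\tau\in\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$, compute

$$\widehat b_\tau=\arg\min_b\ \frac1{2n'}|\mathbf Y-\mathbf Xb|^2+\frac\tau2|b|^2+\kappa\|b\|_1 .$$

(ii) Among $0$ and the vectors $t\,\widehat b_\tau$ with $t\in\{1,1+\frac1n,\dots,2\}$, let $\check\beta$ be the one with the smallest residual sum of squares on the second half.

Rescaling the elastic net is due to Zou and Hastie (2005), who use the factor $1+\tau$. The factor suited to our problem is $1+\tau/\bar\lambda$. It produces the term $1-\lambda/\bar\lambda$ in (2.2).

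### 3.2 Negative-Spike Sparse PCA

Let $v$ be uniform on the vectors in $\mathbb R^{q^2}$ with exactly $q$ nonzero entries, each equal to $\pm q^{-1/2}$. Put $x=(-1,\sqrt q\,v)/\sqrt{q+1}$. The problem $\mathrm{NegSPCA}(q)$ is to decide, from independent samples, between

$$H_0:\ N(0,I)\qquad\text{and}\qquad H_1:\ N\Big(0,\ I-\frac{q+1}{q+2}\,xx^T\Big),$$

where $x$ is drawn once and is not observed. Algorithms may use real arithmetic and draw Gaussian variables.

**Conjecture 3.1.** *For every fixed $\gamma'\in(0,0.1]$, no polynomial-time algorithm solves $\mathrm{NegSPCA}(q)$ with error probability $o(1)$ from $o(q^{2-\gamma'})$ samples.*

This is a special case of the hardness assumption of Buhai et al. (2024), who support it by low-degree and statistical query lower bounds. Kelner et al. (2024) prove a closely related low-degree bound.

### 3.3 Theoretical Property

**Theorem 3.2 (upper bound).** *There are constants $C_0,C,n_0$, depending only on $K$, with the following property. Suppose that $n_0\le n\le d$ and $\log^3d\le n$. Under (3.1), for every profile $\mu$ and every $(\Sigma,\beta)\in\mathcal P_1(\mu,s,d)$, with probability at least $0.99$,*

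$$\|\check\beta-\beta\|_\Sigma^2\le C\,\Phi(\mu,\delta_n).$$

The next theorem is a reduction and uses no conjecture. In it and in the two theorems after it, the estimator may depend on $\mu$ and $s$, and its output need not be sparse.

**Theorem 3.3 (reduction).** *There are universal constants $c_*,q_0>0$ with the following property. Let $\mu$ be a profile with $k$ atoms, and suppose that*

$$q\ge q_0,\qquad 2q\le s\le\min(n,q^2/4),\qquad n\le q^2,\qquad d\ge10^5k^3n^2. \tag{3.2}$$

*Suppose an estimator based on $n$ observations has loss at most $c_*\Phi(\mu,s/q^2)$ with probability at least $2/3$, in every Gaussian model in $\mathcal P_1(\mu,s,d)$. Then $\mathrm{NegSPCA}(q)$ can be solved from $2n\lceil\log q\rceil$ samples, with error probability tending to zero as $q\to\infty$. The algorithm makes $\lceil\log q\rceil$ calls to the estimator and $\mathrm{poly}(d)$ further operations.*

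For the last two theorems, fix $\gamma\in(0,0.1]$. Let $s,d,\mu$ be computable from $n$ in polynomial time, with

$$n^{1/2+\gamma}\le s\le n,\qquad n^6\le d\le n^{O(1)}. \tag{3.3}$$

We say that an estimator *achieves* the error $e_n$ on a class if, for all large $n$, its loss is at most $e_n$ with probability at least $2/3$ in every Gaussian model of the class.

**Theorem 3.4 (the polynomial-time rate).** *Assume Conjecture 3.1 and (3.3), and let $\mu$ have at most $n$ atoms. On $\mathcal P_1(\mu,s,d)$ the estimator $\check\beta$ achieves $C\,\Phi(\mu,\delta_n)$, and no polynomial-time estimator achieves $n^{-\gamma}\Phi(\mu,\delta_n)$.*

**Theorem 3.5 ($k$ leading components).** *Assume Conjecture 3.1 and (3.3). Fix $k\ge2$ and a profile $\mu$ with atoms $1\ge\ell_1>\dots>\ell_k>1/4$. Consider the members of $\mathcal P_{k-1}(\mu,s,d)$ in which $\ell_1,\dots,\ell_k$ are simple eigenvalues of $\Sigma$ and all other eigenvalues are at most $1/4$. On this class $\check\beta$ achieves $C_\mu\delta_n^{2/3}$, and no polynomial-time estimator achieves $n^{-\gamma}\delta_n^{2/3}$.*

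Every model in Theorem 3.5 is an exact $k$-component model (1.1) with constant eigengaps. The index $k-1$ is the largest that leaves the eigenvectors unconstrained: membership in $\mathcal P_k$ would force $u_1,\dots,u_k$ to be sparse, by inversion of a Vandermonde matrix.

The lower bounds are minimax over all covariance matrices compatible with the profile, so a particular $\Sigma$ may be easier. They do not cover $n\gg s^2$, where we do not know the rate.

## 4 Proofs

### 4.1 Proof of Proposition 2.1

In (i), $\bar\lambda=\lambda$ and $B\equiv0$. In (ii), $\bar\lambda\in[1/4,1]$ and $B(\tau)\asymp V\tau^2$ for $\tau\le\bar\lambda$, and the claim follows by minimizing over $\tau$.

In (iii), $m\le2^{a+1}$ and $\lambda+\tau\ge\lambda^{a'}\tau^{1-a'}$. Hence $B(\tau)\lesssim\tau^{1+a'}$, and $\tau=\bar\lambda\delta^{1/(2+a')}$ gives the upper bound.

For the lower bound with $a\ge1$, apply (ii) to the profile with mass $2/3$ at each of $1$ and $1/2$. For $a<1$, let $\tau_0=\delta^{1/(2+a)}$. By (2.3) we may assume $\tau_0\le1/4$. Put mass $\tau_0^a$ at $\tau_0$ and mass $1-\tau_0^{1+a}$ at $1$. Then $\int\lambda^{-a}d\mu\le2$, $\bar\lambda\ge1/2$ and $B(\tau_0)\ge\tau_0^{1+a}/8$. For $\tau\ge\tau_0$ use $B(\tau)\ge B(\tau_0)$, and for $\tau\le\tau_0$ use $\delta/\tau\ge\tau_0^{1+a}$. ∎

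### 4.2 Proof of Theorem 3.2

Constants in this subsection depend only on $K$. Let $\widehat\Sigma=\mathbf X^T\mathbf X/n'$.

**Lemma 4.1.** *Fix $b^*$ with $\|\beta-b^*\|_\Sigma\le1$, and let $e=\mathbf X^T(\mathbf Y-\mathbf Xb^*)/n'-\Sigma(\beta-b^*)$. There are constants $c_1\in(0,1]$, $C_1$ and $C_2$ such that, with probability at least $0.995$,*

$$h^T\widehat\Sigma h\ge c_1\|h\|_\Sigma^2-C_1\frac{\log d}n\|h\|_1^2\ \text{ for all }h,\qquad \|e\|_\infty\le C_2\sqrt{\frac{\log d}n}. \tag{4.1}$$

*Proof.* The Paley–Zygmund inequality gives $\mathbb P(\xi^2\ge1/2)\ge1/(4K^{2/3})$. Together with Markov's and Chebyshev's inequalities, this shows that with probability at least $0.999$,

$$\#\{i:\xi_i^2\ge\tfrac12\}\ge cn,\quad \sum_i\xi_i^6\le Cn,\quad \sum_i\xi_i^2\epsilon_i^2\le Cn,\quad \Big|\frac1{n'}\sum_i\xi_i^2-1\Big|\le\frac C{\sqrt n}. \tag{4.2}$$

Condition on the $\xi_i$ and $\epsilon_i$, and assume (4.2).

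We use Theorem 1 of Raskutti et al. (2010). It states that if $\mathbf Z$ has $N$ independent $N_d(0,\Sigma)$ rows and $\max_j\Sigma_{jj}\le1$, then with probability at least $1-c'e^{-cN}$,

$$|\mathbf Zh|/\sqrt N\ge\tfrac14\|h\|_\Sigma-9\sqrt{\log d/N}\,\|h\|_1\quad\text{for all }h.$$

Applying it to the rows with $\xi_i^2\ge1/2$ gives the first part of (4.1).

For the second part, put $y=\beta-b^*$ and write

$$e_j=\frac1{n'}\sum_i\xi_i^2\big(Z_{ij}Z_i^Ty-(\Sigma y)_j\big)+\Big(\frac1{n'}\sum_i\xi_i^2-1\Big)(\Sigma y)_j+\frac1{n'}\sum_i\xi_i\epsilon_iZ_{ij}.$$

The variables $Z_{ij}Z_i^Ty$ have bounded subexponential norm. By (4.2), $\sum_i\xi_i^4\lesssim n$ and $\max_i\xi_i^2\lesssim n^{1/3}$. Bernstein's inequality and a union bound over $j$ bound the first term by $C(\sqrt{n\log d}+n^{1/3}\log d)/n$. This is $O(\sqrt{\log d/n})$ because $\log^3d\le n$. The second term is $O(n^{-1/2})$ since $|(\Sigma y)_j|\le1$. The third is Gaussian with variance $O(1/n)$, and a union bound finishes the proof. ∎

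Choose $C_0$ with $C_0\ge2C_2$ and $C_0^2\ge8C_1/c_1$. Write $\Phi=\Phi(\mu,\delta_n)$.

*Step 1: some candidate has loss $O(\Phi)$.* Let $c_0\le1/4$ be a constant fixed below. If $\Phi\ge c_0$, the zero candidate has loss $1\le\Phi/c_0$.

Otherwise there is $\tau^\circ\le\bar\lambda$ with $B(\tau^\circ)+\delta_n/\tau^\circ\le2\Phi$, and then $\tau^\circ\ge2/n$. Rounding down gives a grid value $\tau\le\bar\lambda$ with $B(\tau)+\delta_n/\tau\le4\Phi$. Choose a grid value $t$ within $1/n$ of $1+\tau/\bar\lambda$. Put

$$b^*=\beta/t,\qquad h=\widehat b_\tau-b^*,\qquad H^2=h^T(\Sigma+\tau I)h,$$

and work on the event (4.1) for this $b^*$.

The optimality condition for $\widehat b_\tau$ is $(\widehat\Sigma+\tau I)h=e+g-\kappa z$. Here $z$ is a subgradient of $\|\cdot\|_1$ at $\widehat b_\tau$, and

$$g=\Sigma(\beta-b^*)-\tau b^*=\frac1t\Big[-\tau(I-\Sigma/\bar\lambda)\beta+(t-1-\tau/\bar\lambda)\Sigma\beta\Big].$$

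By (2.1) and (2.2), $|(\Sigma+\tau I)^{-1/2}g|\le B(\tau)^{1/2}+1/n$. Since $b^*$ is $s$-sparse,

$$z^Th\ge\|\widehat b_\tau\|_1-\|b^*\|_1\ge\|h\|_1-2\sqrt s\,|h|.$$

Take the inner product of the optimality condition with $h$, and use $\|e\|_\infty\le\kappa/2$. This gives

$$h^T(\widehat\Sigma+\tau I)h+\frac\kappa2\|h\|_1\le RH,\qquad R:=B(\tau)^{1/2}+\frac1n+2\kappa\sqrt{s/\tau}\lesssim\Phi^{1/2}. \tag{4.3}$$

Fix $c_0$ so small that $R\le1$. From (4.3) we get $\|h\|_1\le2RH/\kappa$. Substituting this in (4.1) and using (4.3) again,

$$RH\ge c_1H^2-4C_1R^2H^2/C_0^2\ge c_1H^2/2.$$

Hence $\|t\widehat b_\tau-\beta\|_\Sigma=t\|h\|_\Sigma\le4R/c_1\lesssim\Phi^{1/2}$.

*Step 2: selection.* Condition on the first half. There are at most $3n^2$ candidates. For a candidate $\beta+h$, the validation criterion is, up to a term not depending on $h$,

$$|\mathbf X'h|^2/n'-2\epsilon'^T\mathbf X'h/n',$$

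where $\mathbf X'$ and $\epsilon'$ refer to the second half. Use (4.2) for that half, chi-square and Gaussian tail bounds, and Markov's inequality. With probability at least $0.995$:

- every candidate satisfies $|\mathbf X'h|^2/n'\ge c\|h\|_\Sigma^2$ and $|\epsilon'^T\mathbf X'h|/n'\le C\|h\|_\Sigma\sqrt{\log n/n}$;
- the candidate $\beta+h_*$ of smallest loss satisfies $|\mathbf X'h_*|^2/n'\le C\|h_*\|_\Sigma^2$.

Comparing the criterion at $\check\beta$ and at $\beta+h_*$ gives $\|\check\beta-\beta\|_\Sigma^2\lesssim\|h_*\|_\Sigma^2+\log n/n$. Finally, $\log n/n\le\min(1,\delta_n)\le\Phi$. ∎

### 4.3 A Hard Core Problem

From now on assume (3.2) with $q_0\ge4$, and put

$$L=\lfloor s/(2q)\rfloor,\qquad \delta=L/q.$$

Then $s/(4q^2)\le\delta\le s/(2q^2)$ and $1/q\le\delta\le1/8$. Fix parameters

$$0<\tau\le\tfrac18,\qquad 0<\Delta\le\tfrac1{16}\min(1,\delta/\tau), \tag{4.4}$$

and define

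$$\eta=4\max(\tau,\delta),\qquad \zeta=\frac\eta{1+\Delta},\qquad \chi^2=\frac{\eta\Delta}{(1+\Delta)L},\qquad \rho=\sqrt{\Delta/\tau}.$$

We have $4/q\le\eta\le1/2$ and $\zeta+L\chi^2=\eta$. Also $\eta\Delta\le\delta/4$, so $\chi^2\le1/(4q)$.

Draw $v_1,\dots,v_L$ independently from the prior of Section 3.2, and let $\bar v=L^{-1/2}(v_1,\dots,v_L)\in\mathbb R^{Lq^2}$. One observation of the *core problem* is generated as follows. Draw $U\sim N(0,1)$. Given $U$, draw independent blocks

$$V_l\sim N\big(\chi Uv_l,\ I-(1-\zeta)v_lv_l^T\big),\qquad l=1,\dots,L. \tag{4.5}$$

Output $T=\sqrt{\tau/\eta}\,(V_1,\dots,V_L)$ and $Y_0=\sqrt{1+\Delta}\,U$.

The covariance matrix $\Gamma$ of $T$ has eigenvalue $\tau$ on $\bar v$. It has eigenvalue $\tau/(1+\Delta)$ on the rest of the span of the $L$ planted vectors, and $\tau/\eta$ elsewhere. Moreover $\mathrm{Cov}(T,Y_0)=\sqrt{\tau\Delta}\,\bar v$ and $\mathrm{Var}(Y_0)=1+\Delta$. Therefore

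$$\Gamma\bar v=\tau\bar v,\qquad \frac\tau2I\preceq\Gamma\preceq\frac14I,\qquad Y_0=\rho\,\bar v^TT+\epsilon, \tag{4.6}$$

where $\epsilon\sim N(0,1)$ is independent of $T$.

**Lemma 4.2.** *Suppose an algorithm given $n$ core observations returns $\widehat b$ with $\|\widehat b-\rho\bar v\|_\Gamma^2\le\Delta/32$, with probability at least $0.6$ over the prior and the data. Then the conclusion of Theorem 3.3 holds, with this algorithm in place of the estimator.*

*Proof.* Write a sample of $\mathrm{NegSPCA}(q)$ as $(Y^*,X^*)$, where $Y^*$ is the first coordinate. Using a coordinate as a response goes back to Bresler et al. (2018), and is the basis of the reductions of Kelner et al. and Buhai et al.

Let $\widetilde Y=\sqrt{(q+2)/(q+1)}\,Y^*$. Under $H_1$, this variable has unit variance, and

$$\mathrm{Cov}(X^*)=I-\frac q{q+2}vv^T,\qquad \mathrm{Cov}(X^*,\widetilde Y)=\chi_0v,\qquad \chi_0^2=\frac q{(q+1)(q+2)}\ge\frac1{2q}.$$

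Put $\omega=\zeta+\chi^2\in[2/q,1/2]$. Let $a_1^2=(1-\omega)(q+2)/q$, which lies in $[1/2,1]$. Let $a_2=\chi/(a_1\chi_0)$, which is at most $1$. With fresh standard Gaussians $G$ and $g$, set

$$V=a_1X^*+\sqrt{1-a_1^2}\,G,\qquad U=a_2\widetilde Y+\sqrt{1-a_2^2}\,g.$$

Under $H_1$ we have $U\sim N(0,1)$, $\mathrm{Cov}(V)=I-(1-\omega)vv^T$ and $\mathrm{Cov}(V,U)=\chi v$. So $(U,V)$ is distributed exactly as one block of (4.5).

Divide the input into $\lceil\log q\rceil$ batches of $2n$ samples, and treat each batch independently as follows.

1. Apply one uniformly random signed permutation to the coordinates of $X^*$ throughout the batch. Under $H_1$, the planted vector now follows the prior, whatever it was before.
2. Convert the first $n$ samples into pairs $(U,V)$, and place $V$ at a uniformly random position $l_0\in\{1,\dots,L\}$. For $l\ne l_0$, draw $v_l$ from the prior and generate the blocks $V_l$ from (4.5).
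3. Run the algorithm, and let $\widehat b_{l_0}$ be block $l_0$ of its output.
4. If $\widehat b_{l_0}\ne0$, compute the mean of $(\widehat b_{l_0}^TX^*)^2/|\widehat b_{l_0}|^2$ over the other $n$ samples.

Reject $H_0$ if one of these means is below $3/4$.

Under $H_0$, each mean is a chi-square variable with $n$ degrees of freedom divided by $n$. The type I error is thus at most $\lceil\log q\rceil e^{-cn}$.

Under $H_1$, step 2 produces an exact core instance, and $l_0$ is independent of this instance and its planted vectors. When the algorithm succeeds, (4.6) gives $|\widehat b-\rho\bar v|^2\le\rho^2/16$. Then at least $3/4$ of the blocks satisfy

$$|\widehat b_l-\rho v_l/\sqrt L|^2\le\rho^2/(4L).$$

For such a block, the squared cosine between $\widehat b_l$ and $v_l$ is at least $3/4$. So with probability at least $0.45$, the variance of $X^*$ in the direction $\widehat b_{l_0}$ is at most $1-\frac34\cdot\frac q{q+2}\le\frac12$. Given the original planted vector, the batches are independent. The type II error is therefore at most $(0.55+e^{-cn})^{\lceil\log q\rceil}$. ∎

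### 4.4 Embedding the Core in a Prescribed Profile

We first show that a dense random direction can be neither detected nor used.

**Lemma 4.3.** *Let $D\ge n+3$ and fix $f\in\mathbb R^n$. Let $z$ be uniform on the unit sphere of $\mathbb R^D$, and let $G$ be an independent $n\times D$ standard Gaussian matrix. Put $M=fz^T+\frac12G(I-zz^T)$.*

*(i) The total variation distance between the laws of $M$ and $G/2$ is at most $(4|f|^2+n)/(3\sqrt{D-n-2})$.*

*(ii) Every unit vector $x$ that is a function of $M$ satisfies $\mathbb E(x^Tz)^2\le(4|f|^2+1)/(D-n-2)$.*

*Proof.* Let $S$ be an $n\times n$ standard Wishart matrix with $D-1$ degrees of freedom. We use two standard facts (Muirhead, 1982, Chapter 3). The Schur complement of the entry $S_{11}$ is chi-square with $D-n$ degrees of freedom, and is independent of the entries other than $S_{11}$. Also $\mathbb ES^{-1}=I/(D-n-2)$.

(i) Both $2M$ and $G$ are invariant in law under right multiplication by orthogonal matrices. Their distance therefore equals the distance between their Gram matrices. These are distributed as $4ff^T+S$ and $gg^T+S$, where $g\sim N_n(0,I)$ is independent of $S$.

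For a fixed vector $y$, compare $S+yy^T$ with $S$. After a rotation, only the Schur complement changes, and it is shifted by $|y|^2$. Its density is unimodal and, by Stirling's bound, at most $1/(2\sqrt{\pi(D-n-2)})$. So the distance is at most $|y|^2/(3\sqrt{D-n-2})$. Apply this with $y=2f$ and with $y=g$, and use the triangle inequality.

(ii) We have $Mz=f$, and $M$ has rank $n$ almost surely. The law of $(M,z)$ is invariant under $(M,z)\mapsto(MO^T,Oz)$ for orthogonal $O$. Given $M$, the vector $z$ is therefore $M^T(MM^T)^{-1}f$ plus a rotation-invariant vector of norm at most one in $\ker M$. Hence

$$\mathbb E[(x^Tz)^2\mid M]\le f^T(MM^T)^{-1}f+\frac1{D-n}.$$

Now $MM^T$ is distributed as $ff^T+S/4\succeq S/4$. Taking expectations proves (ii). ∎

Call $\Delta$ **$r$-feasible at $\tau$** if some function $F$ on the support of $\mu$ satisfies

$$\int(\lambda+\tau)F^2d\mu\le\frac\tau2,\qquad \int\lambda^i(\lambda-\tau)F\,d\mu=0\ \ (0\le i<r),\qquad \tau\Big(\int F\,d\mu\Big)^2=\Delta. \tag{4.7}$$

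By scaling $F$, every smaller positive number is then feasible too. We may take $\int F\,d\mu=\rho$.

**Proposition 4.4.** *Let $(\tau,\Delta)$ satisfy (4.4), let $1\le r\le s/2$, and let $\Delta$ be $r$-feasible at $\tau$. Then $\mathcal P_r(\mu,s,d)$ has a subfamily with the following two properties.*

*(a) In each member, the eigenvalues of $\Sigma$ are the atoms of $\mu$, listed once each, together with numbers at most $1/4$.*

*(b) If an estimator has loss at most $\Delta/64$ with probability at least $2/3$ in every Gaussian model of the subfamily, then the conclusion of Theorem 3.3 holds.*

*Proof.* *Step 1: a model of dimension $k+1$.* Let $\mu$ have atoms $\ell_j$ with weights $w_j$. By (4.7), $\int F^2d\mu\le1/2$ and $\int\lambda F^2d\mu\le\tau/2$. Hence

$$\ell_0:=\frac{\tau-\int\lambda F^2d\mu}{1-\int F^2d\mu}\in[\tau/2,\,2\tau]\subset[0,1/4].$$

In $\mathbb R^{k+1}$ define

$$
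\begin{aligned}
\Lambda&=\mathrm{diag}(\ell_1,\dots,\ell_k,\ell_0),\\
\beta^\circ&=(\sqrt{w_1},\dots,\sqrt{w_k},0),\\
v^\circ&=\Big(F(\ell_1)\sqrt{w_1},\dots,F(\ell_k)\sqrt{w_k},\ \big(1-\textstyle\int F^2d\mu\big)^{1/2}\Big).
\end{aligned}
$$

The pair $(\Lambda,\beta^\circ)$ has profile $\mu$. We also have $|v^\circ|=1$, $v^{\circ T}\Lambda v^\circ=\tau$ and $v^{\circ T}\beta^\circ=\rho$.

Let $\mathcal K=\mathrm{span}\{\Lambda^i\beta^\circ:0\le i<r\}$, and let $\mathcal N$ be its orthogonal projection onto $(v^\circ)^\perp$. For $x\in\mathcal K$, the middle condition in (4.7) gives

$$v^{\circ T}\Lambda\big(x-(v^{\circ T}x)v^\circ\big)=v^{\circ T}(\Lambda-\tau I)x=0.$$

Thus $\mathcal N$ is orthogonal to both $v^\circ$ and $\Lambda v^\circ$. Let $r'=\dim\mathcal N\le\min(r,k)$. Let $\mathcal H$ be the orthogonal complement of $\mathcal N\oplus\mathbb Rv^\circ$, which has dimension $k'=k-r'$.

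*Step 2: the subfamily.* Let $D=(100kn)^2+n+2$. Divide the $d$ coordinates into $r'$ *known* coordinates, $Lq^2$ *core* coordinates, $k'$ *hidden* blocks of size $D$, and a remainder. This is possible by (3.2).

Choose a unit vector $z_j$ in the $j$-th hidden block. Let $\iota:\mathbb R^{k+1}\to\mathbb R^d$ be the linear isometry that sends a fixed orthonormal basis of $\mathcal N$ to the known coordinate vectors, $v^\circ$ to $\bar v$, and a fixed orthonormal basis of $\mathcal H$ to $z_1,\dots,z_{k'}$. Let $P$ be the projection onto the span of the known coordinates, the core coordinates and the $z_j$. Regarding $\Gamma$ as a matrix on the core coordinates, define

$$\Sigma=\iota\Lambda\iota^T+(\Gamma-\tau\bar v\bar v^T)+\tfrac14(I-P),\qquad \beta=\iota\beta^\circ. \tag{4.8}$$

By (4.6), the three summands act on mutually orthogonal subspaces. So $(\Sigma,\beta)$ has profile $\mu$, and (a) holds.

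For $i<r$, the vector $\Sigma^i\beta$ lies in $\iota\mathcal K\subset\iota\mathcal N\oplus\mathbb R\bar v$. These vectors therefore have a common support of size at most $r+Lq\le s$. The subfamily consists of the pairs (4.8) as $\bar v$ and the $z_j$ vary. We give the $z_j$ independent uniform priors.

*Step 3: simulation.* Since $\mathcal N\perp\Lambda v^\circ$, the known coordinates $X_N$ are independent of the core coordinates $T$. The covariance matrix of $X_N$ is the compression of $\Lambda$ to $\mathcal N$, and that of $T$ is $\Gamma$. The vector $\beta$ equals $\rho\bar v$ on the core and a known vector $\beta_N$ on the known coordinates, and it vanishes elsewhere. Hence $Y=\beta_N^TX_N+Y_0$.

Given $n$ core observations, we proceed as follows. Draw $X_N$, form $Y$, and fill all other coordinates with independent $N(0,1/4)$ entries. Run the estimator on these data, and return the core part $\widehat b$ of its output $\widehat\beta$.

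We compare these data with a true sample from (4.8), holding $\bar v$ fixed. In a true sample, let $f_j\in\mathbb R^n$ contain the projections of the observations on $z_j$. Then $\mathbb E|f_j|^2\le n$. The joint law of $X_N$, $T$, $Y$ and the $f_j$ does not depend on the $z_j$. Given these variables, the hidden blocks are independent matrices of the form in Lemma 4.3. After averaging over the $z_j$, the true and simulated data are therefore within total variation distance

$$k\cdot\frac{5n}{3\cdot100kn}=\frac1{60}. \tag{4.9}$$

*Step 4: the hidden blocks do not help prediction.* Consider a true sample. Write the part of $\widehat\beta$ in the $j$-th hidden block as $t_jz_j+y_j$ with $y_j\perp z_j$. Apply Lemma 4.3(ii), conditionally on the $f_j$, on all data outside that block, and on the estimator's randomness. Markov's inequality gives

$$\mathbb P\big(t_j^2>\tfrac15(t_j^2+|y_j|^2)\big)\le\frac{25n}{(100kn)^2}.$$

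So with probability at least $1-1/400$, we have $t_j^2\le|y_j|^2/4$ for all $j$.

Let $h$ be the restriction of $\widehat\beta-\beta$ to the known and core coordinates. The $y_j$ lie in the range of $I-P$, so

$$\|\widehat\beta-\beta\|_\Sigma^2\ge\Big\|h+\sum_jt_jz_j\Big\|_\Sigma^2+\frac14\sum_j|y_j|^2.$$

On the event above, $\|\sum_jt_jz_j\|_\Sigma^2\le\sum_jt_j^2\le\frac14\sum_j|y_j|^2$. The independence of $X_N$ and $T$ and the triangle inequality now give

$$\|\widehat b-\rho\bar v\|_\Gamma^2\le\|h\|_\Sigma^2\le2\|\widehat\beta-\beta\|_\Sigma^2.$$

The event $\|\widehat b-\rho\bar v\|_\Gamma^2\le\Delta/32$ thus has probability at least $2/3-1/400$ for true data. This event does not involve the $z_j$, so (4.9) applies to it. For simulated data its probability is at least $2/3-1/400-1/60>0.6$. Lemma 4.2 completes the proof. ∎

### 4.5 Proof of Theorem 3.3

The next lemma connects the embedding to the bias of the elastic net.

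**Lemma 4.5.** *If $\tau\le\bar\lambda/2$ and $B(\tau)>0$, then $B(\tau)/41$ is $1$-feasible at $\tau$. The number $1/4$ is $1$-feasible at $\tau=\bar\lambda$.*

*Proof.* For the second claim, take $F\equiv\sqrt{\bar\lambda}/2$ and use $m\bar\lambda=\int\lambda\,d\mu=1$.

For the first, let

$$\varphi_0=\frac{\bar\lambda-\lambda}{\lambda+\tau},\qquad J=\int\varphi_0\,d\mu,\qquad Q=\int(\lambda+\tau)\varphi_0^2\,d\mu=\frac{\bar\lambda^2B(\tau)}{\tau^2}.$$

We have $\int(\lambda+\tau)\varphi_0\,d\mu=\bar\lambda m-1=0$. It follows that

$$Q=(\bar\lambda+\tau)J,\qquad \int(\lambda-\tau)\varphi_0\,d\mu=-2\tau J.$$

Also $0<J\le\bar\lambda m/\tau=1/\tau$.

Let $\varphi=\varphi_0+a$ with $a=2\tau J/(1-\tau m)$. Since $\tau m\le1/2$, we have $0<a\le4\tau J$. Then $\int(\lambda-\tau)\varphi\,d\mu=0$ and $\int\varphi\,d\mu\ge J$. Moreover,

$$\int(\lambda+\tau)\varphi^2d\mu=Q+a^2(1+\tau m)\le Q+24\tau J\le9Q,$$

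where the last step uses $\tau/(\bar\lambda+\tau)\le1/3$. So $F=\varphi\sqrt{\tau/(18Q)}$ satisfies the first two conditions in (4.7), and

$$\tau\Big(\int F\,d\mu\Big)^2\ge\frac{\tau^2J^2}{18Q}=\frac{\bar\lambda^2B(\tau)}{18(\bar\lambda+\tau)^2}\ge\frac{B(\tau)}{41}.\qquad∎$$

We now prove the theorem. By (2.3), $\Phi(\mu,s/q^2)\le4\Phi(\mu,\delta)$, so it suffices to work with $\Phi=\Phi(\mu,\delta)$. Let $\tau_1=\min(\bar\lambda/2,1/8)$.

*Case 1: $B(\tau_1)\ge\delta/\tau_1$.* Start from $\tau=\tau_1$, and halve $\tau$ as long as $\tau>\delta$ and $B(\tau/2)\ge2\delta/\tau$. The final value satisfies $B(\tau)\ge\delta/\tau$. It also satisfies either $\tau\le\delta$ or $B(\tau/2)<2\delta/\tau$. In both cases $\Phi\le4\min(1,\delta/\tau)$. The number $\Delta=\min(1,\delta/\tau)/41$ is feasible by Lemma 4.5, satisfies (4.4), and is at least $\Phi/164$. Apply Proposition 4.4.

*Case 2: $B(\tau_1)<\delta/\tau_1$ and $\bar\lambda\le1/8$.* Here $\Phi\le\min(1,4\delta/\bar\lambda)$. Take $\tau=\bar\lambda$ and $\Delta=\min(1,\delta/\bar\lambda)/16\ge\Phi/64$. Apply Lemma 4.5 and Proposition 4.4.

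*Case 3: $B(\tau_1)<\delta/\tau_1$ and $\bar\lambda>1/8$.* Here $\Phi\le32\delta\le16s/n$. We show that, for small $c_*$, no estimator satisfies the hypothesis of the theorem.

Choose a symmetric $k\times k$ matrix $\Lambda'$, with the atoms of $\mu$ as eigenvalues, such that $(\Lambda',\sqrt m\,e_1)$ has profile $\mu$. Let $\Sigma=\Lambda'\otimes I_s$, padded with zeros. For unit vectors $x\in\mathbb R^s$, let $\beta_x=\sqrt m\,e_1\otimes x$. All these pairs lie in $\mathcal P_1(\mu,s,d)$. We have $\|\beta_x-\beta_{x'}\|_\Sigma=|x-x'|$, and the Kullback–Leibler divergence between the corresponding samples is $n|x-x'|^2/2$.

Take $x=(\sqrt{1-\varrho^2},\varrho y)$, where $y$ ranges over a $1/2$-separated subset of the unit sphere of $\mathbb R^{s-1}$ with $e^{cs}$ points. Let $\varrho^2=c's/n$ for a small constant $c'$. If $q_0$ is large enough, Fano's inequality shows that every estimator has loss at least $\varrho^2/16$ with probability greater than $1/3$ for some $x$.

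A sufficiently small universal $c_*$ serves in all three cases. ∎

### 4.6 Proofs of Theorems 3.4 and 3.5

The upper bounds follow from Theorem 3.2 and, for Theorem 3.5, from Proposition 2.1(ii).

For the lower bounds, let $q=\lceil n^{1/2+\gamma/4}\rceil$. By (3.3), the conditions (3.2) hold for large $n$ whenever $k\le n$. Also $2n\lceil\log q\rceil=o(q^{2-\gamma/2})$, and $d$ is polynomial in $q$. For a polynomial-time estimator, the conclusion of Theorem 3.3 would therefore contradict Conjecture 3.1.

By (2.3), for large $n$,

$$c_*\Phi(\mu,s/q^2)\ge\frac{c_*n}{q^2\log d}\,\Phi(\mu,\delta_n)\ge n^{-\gamma}\Phi(\mu,\delta_n).$$

Together with Theorem 3.3, this proves Theorem 3.4.

For Theorem 3.5, note that $\delta\to0$. Take $\tau=\delta^{1/3}$, which is at most $1/8$ for large $n$. Let $p_j=\prod_{i\ne j}(\ell_j-\ell_i)^{-1}$, so that $\sum_jp_jg(\ell_j)$ is the divided difference of $g$ at the $k$ atoms. This sum vanishes when $g$ is a polynomial of degree at most $k-2$. Moreover,

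$$\sum_j\frac{p_j}{\ell_j-\tau}=\frac{(-1)^{k-1}}{\prod_j(\ell_j-\tau)}.$$

Define

$$F(\ell_j)=\frac{(-1)^{k-1}a\sqrt\tau\,p_j}{w_j(\ell_j-\tau)}.$$

The middle condition in (4.7) then holds with $r=k-1$. Since $\ell_j-\tau\in[1/8,1]$, the first condition holds for a constant $a\in(0,1/4]$ depending only on $\mu$, and $\int F\,d\mu\ge a\sqrt\tau$.

Hence $\Delta=a^2\tau^2=a^2\delta^{2/3}$ is $(k-1)$-feasible at $\tau$, and it satisfies (4.4). By Proposition 4.4(a), the resulting subfamily lies in the class of Theorem 3.5. Finally, $\delta\ge s/(4q^2)$ gives $\Delta/64\ge n^{-\gamma}\delta_n^{2/3}$ for large $n$. Proposition 4.4(b) completes the proof. ∎

## References

Bresler, G., Park, S. M., and Persu, M. (2018). Sparse PCA from sparse linear regression. *NeurIPS*.

Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

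Castelli, L., Marteau, C., and Gannaz, I. (2023). A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.

Engl, H. W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *Theory of Cryptography Conference*.

Han, F. and Liu, H. (2013). Robust sparse principal component regression under the high dimensional elliptical model. *NIPS*.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electronic Journal of Statistics*, 5.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

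Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11.

Tay, J. K., Friedman, J., and Tibshirani, R. (2018). Principal component-guided sparse regression. arXiv:1810.04651.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, 67.
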